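\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Chat}{\widehat{\mathbf{C}}}

\title{A Hyperbolic Metric Approach to Optimality of the Heavy Ball Method
on a Single Finite-Dimensional Quadratic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov's lower bound comes from one quadratic function of infinitely many
variables, while the asymptotic bounds that match it in a finite-dimensional
space choose the function after the method. We construct one quadratic
function of $n$ variables on which no fixed-parameter first order method,
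whatever its memory and even if tuned to this function, is substantially
faster than the heavy ball method. For condition number $\kappa$, a dimension
of order $\ln^2\kappa$ is necessary and sufficient for this, and we find the
exact asymptotic form of the transition. The same function resists all methods
with $p$-periodic coefficients once $n$ is of order $p\ln^3\kappa$.
\end{abstract}

\section{Introduction}
Consider the problem of minimizing a quadratic function
\begin{equation}
 f(x)=\tfrac12(x-x^*)^T\Delta(x-x^*),\qquad x\in\mathbf{R}^n,\qquad
 mI\le\Delta\le LI,
 \label{eq:f}
\end{equation}
where $0<m<L$. We denote the class of these functions by
$\mathcal{Q}^n_{m,L}$ and put $\kappa=L/m$. On this class, Polyak's heavy ball
method~\cite{Polyak} converges with the root-convergence factor
\[
 \rho^*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Nesterov~\cite[Theorem~2.1.13]{Nesterov} exhibited a single quadratic function
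on which no first order method has a smaller factor. His function has
infinitely many variables, and its $n$-dimensional versions give no
information after $n$ steps.

Ugrinovskii, Petersen and Shames~\cite{UPS} asked whether this bound survives
when $t\to\infty$ and $n$ is fixed. They considered the methods
\begin{equation}
 x_{t+1}=x_t+\sum_{j=0}^{k-1}\beta_j(x_{t-j}-x_{t-j-1})
 -\sum_{j=0}^{l}\alpha_j\nabla f(y_{t-j}),\qquad
 y_t=\sum_{\nu=0}^{k-l}\gamma_\nu x_{t-\nu},
 \label{eq:method}
\end{equation}
with constant real coefficients and arbitrary $0\le l\le k$. Using the gain
margin theory of~\cite{KT}, they proved that \emph{for every method there is a
function} in $\mathcal{Q}^n_{m,L}$ on which the factor is at least $\rho^*$.
Wu, Chen, Jovanovi\'c and Georgiou~\cite{WCJG} extended this to periodic
coefficients. The hard function also depends on the method in the bounds of
Arjevani and Shamir~\cite{AS}; see~\cite{IW} for a recent comparison of such
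results.

Nesterov's theorem has the quantifiers in the opposite order, and the
difference matters. The bound of~\cite{UPS} already holds for $n=1$, where a
correctly tuned gradient step finds the minimum at once. It therefore measures
the cost of not knowing the Hessian. It leaves open whether any particular
function in $\mathcal{Q}^n_{m,L}$ is hard for the methods~(\ref{eq:method}).
The closest result of the latter kind known to us is due to Arjevani,
Shalev-Shwartz and Shamir~\cite{ASS}. It gives the bound
$(\kappa^{1/(k+1)}-1)/(\kappa^{1/(k+1)}+1)$ for a Hessian with eigenvalues $m$
and $L$, and this bound vanishes as the memory $k$ grows.

In this paper, we prove the finite-dimensional bound with Nesterov's order of
quantifiers. Theorem~\ref{T1} gives the best factor that the
methods~(\ref{eq:method}) can achieve on a given function.
Theorem~\ref{T2} shows that an explicit function $f_n\in\mathcal{Q}^n_{m,L}$
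is asymptotically the hardest one. When $\kappa\to\infty$ and
$n/\ln\kappa\to\infty$, complete knowledge of $f_n$ and unlimited memory
reduce the iteration count of the heavy ball method by exactly the factor
\begin{equation}
 2^{(1+o(1))\ln^2\kappa/(\pi^2n)},
 \label{eq:speedup}
\end{equation}
and on every other function in $\mathcal{Q}^n_{m,L}$ they gain at least this
much. Thus a single function can force order $\sqrt\kappa$ iterations per
digit of accuracy if and only if its dimension is at least of order
$\ln^2\kappa$.

Theorem~\ref{T3} allows the coefficients to vary with period $p$. It shows
that every such method has a factor of at least $(\rho^*)^{1+\varepsilon}$ on
$f_n$, provided that $n$ exceeds a constant multiple of
$p\,\varepsilon^{-1}\ln^3(8\kappa/\varepsilon)$. So the dimension has to
dominate only the period of the method, and the number of iterations is
unrestricted. A condition of this kind cannot be avoided: for $p\ge n$,
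gradient descent terminates if its steps are the reciprocals of the
eigenvalues of $\Delta$.

Our approach replaces the gain margin problem by a simultaneous stabilization
problem for $n$ plants. The relation of such problems to analytic functions
with omitted values, and to the hyperbolic metric, is well
known~\cite{Blondel,BE}. Theorem~\ref{T1} combines this idea with the argument
of~\cite{KT,UPS}. The main work lies in the estimates behind the other two
theorems. For periodic methods, the relevant object is a holomorphic curve in
the $p$-dimensional projective space that omits $n$ hyperplanes. Such curves
form a normal family when $n\ge2p+1$~\cite{Dufresnoy}, but we need a nearly
sharp quantitative bound. We obtain it by an argument in the spirit of the
potential-theoretic proofs of Picard's theorem~\cite{ES,Lewis}.

\section{The best convergence rate of first order methods applied to a given
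quadratic function}

We call a method~(\ref{eq:method}) \emph{$p$-periodic} if its coefficients
depend on $t$ with period $p$, and \emph{fixed-parameter} if $p=1$. The
letters $c$ and $C$ denote positive absolute constants whose values may change
from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write
$\mathcal{D}$ for the open unit disk and $\Chat$ for the Riemann sphere. The
following normalization is used throughout. It makes $x^*$ a fixed point of
the method.

\begin{assumption}
At every step, $\sum_\nu\gamma_\nu=1$.
\end{assumption}

\begin{definition}
The \emph{$R$-factor} $r_{\mathcal I}(f)$ of a method $\mathcal I$ on a
function $f$ is the supremum of $\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}$ over
the initial points $x_0,\ldots,x_{-k}$.
\end{definition}

For a convergent method, this is the quantity used in~\cite{UPS}. Along an
eigenvector of $\Delta$ with eigenvalue $\lambda$, the vector of the last
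$k+1$ errors satisfies $X_{t+1}=(A_t-\lambda N_t)X_t$. Here $A_t$ is a
companion matrix that fixes the vector of ones, and only the last row of $N_t$
can be nonzero. Therefore
\begin{equation}
 r_{\mathcal I}(f)=\max_{\lambda\in\operatorname{spec}\Delta}
 \operatorname{spr}(M(\lambda))^{1/p},\qquad
 M(\lambda)=(A_{p-1}-\lambda N_{p-1})\cdots(A_0-\lambda N_0),
 \label{eq:mono}
\end{equation}
where $\operatorname{spr}$ is the spectral radius. The supremum in the
definition is attained for all initial conditions outside a proper affine
subspace.

\begin{definition}
For a compact set $E\subset(0,\infty)$, let $\rho(E)$ be the infimum of
$\max_{\lambda\in E}\operatorname{spr}(M(\lambda))$ over all fixed-parameter
methods. The \emph{effective condition number} $\kappa(E)$ is defined by
\[
 \rho(E)=\frac{\sqrt{\kappa(E)}-1}{\sqrt{\kappa(E)}+1}.
\]
When $E$ is the spectrum of the Hessian of $f$, we write $\rho(f)$ and
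$\kappa(f)$.
\end{definition}

Thus $\rho(f)=\inf_{\mathcal I}r_{\mathcal I}(f)$, where the method is chosen
with full knowledge of $f$.

If $E$ has at least three points, the domain $\Omega=\Chat\setminus E$ is
covered by $\mathcal D$ and carries a hyperbolic metric of curvature $-1$. Its
density $\sigma$ satisfies $\nabla^2\ln\sigma=\sigma^2$. By the Schwarz--Pick
lemma, analytic maps do not increase hyperbolic lengths~\cite{Ahlfors}. Let
$d_E$ be the hyperbolic distance from $0$ to $\infty$ in $\Omega$.

Complex conjugation is an isometry of $\Omega$, so the components of
$(\mathbf{R}\cup\{\infty\})\setminus E$ are geodesics. We denote by $J$ the
one that contains $0$ and $\infty$. Any path from $0$ to $\infty$ can be
folded into the closed upper half-plane without changing its length, and it
then becomes homotopic to the negative real axis. Hence $d_E$ is the
hyperbolic length of the negative real axis.

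\begin{theorem}\label{T1}
If a compact set $E\subset(0,\infty)$ has at least three points, then
$\rho(E)=\tanh(d_E/2)$. Equivalently, $\sqrt{\kappa(E)}=e^{d_E}$.
\end{theorem}

\emph{Proof: }
For $p=1$, the characteristic polynomial of $M(\lambda)$ is
$(z-1)D(z)+\lambda N(z)$, where
\[
 D(z)=z^k-\sum_{j=0}^{k-1}\beta_jz^{k-1-j},\qquad
 N(z)=\sum_{j=0}^l\alpha_jz^{l-j}\sum_{\nu=0}^{k-l}\gamma_\nu z^{k-l-\nu}.
\]
Suppose that $r\in(0,1)$ and that all its roots lie in $|z|\le r$ for every
$\lambda\in E$. Then $N(1)\ne0$. The function $\Phi(z)=-(z-1)D(z)/N(z)$
satisfies $\Phi(1)=0$ and $\Phi(\infty)=\infty$, and it omits $E$ in $|z|>r$.
Thus $w\mapsto\Phi(r/w)$ maps $\mathcal D$ into $\Omega$ and sends $0,r$ to
$\infty,0$. The Schwarz--Pick lemma gives $r\ge\rho_0\triangleq\tanh(d_E/2)$.

Conversely, let $r\in(\rho_0,1)$. Choose the covering
$\psi:\mathcal D\to\Omega$ that maps $(-1,1)$ onto $J$, with $\psi(0)=\infty$
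and $\psi(\rho_0)=0$. Fix $\lambda'\in E$. The function $F=1/(\psi-\lambda')$
is analytic in $\mathcal D$, has real Taylor coefficients, and satisfies
$F(0)=0$ and $F(\rho_0)=-1/\lambda'$. On $|w|\le\rho_0/r$, it stays at a
positive distance from the closed set
$\{1/(\lambda-\lambda'):\lambda\in E,\ \lambda\ne\lambda'\}$. A Taylor
polynomial of high order, multiplied by a suitable real number close to $1$,
gives a polynomial $F_1$ with all these properties.

The real rational function $\Phi(z)=\lambda'+1/F_1(\rho_0/z)$ omits $E$ in
$|z|\ge r$, and $\Phi(1)=0$, $\Phi(\infty)=\infty$. In lowest terms, it has
the form $-(z-1)D/N$ with $D$ monic and $\deg N\le\deg D$. These polynomials
define a method with $l=k=\deg D$ and $\gamma_0=1$. For $\lambda\in E$, its
characteristic roots solve $\Phi(z)=\lambda$, so they lie in $|z|<r$.
\hfill$\Box$

\medskip
For $E=[m,L]$, the function
\begin{equation}
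 \lambda(u)=\frac{L+m}{2}-\frac{L-m}{4}\Big(u+\frac1u\Big)
 \label{eq:jouk}
\end{equation}
maps $\mathcal D$ conformally onto $\Omega$ and sends $0,\rho^*$ to
$\infty,0$. Hence $d_E$ equals
\[
 d^*\triangleq\tfrac12\ln\kappa,
\]
and we recover the theorem of~\cite{UPS}. The hyperbolic metric decreases
strictly when the domain is enlarged. So the heavy ball factor is not optimal
for any proper compact subset of $[m,L]$.

For example, let $E$ consist of two intervals, and let $\chi$ be the harmonic
measure of the right one. Together with its harmonic conjugate, which is
constant on $J$, the function $\chi$ maps the universal cover onto a strip of
width one. This gives
\[
 \sqrt{\kappa(E)}=\frac{\tan(\pi\chi(\infty)/2)}{\tan(\pi\chi(0)/2)}.
\]
In contrast, the best rate with unrestricted time-varying coefficients is
governed by the Green function of $\Omega$~\cite{ENV}; see~\cite{GSDTP} for
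periodic methods that exploit a spectral gap.

We now define the hard function. For $n\ge3$ and $j=0,\ldots,n-1$, let
\begin{equation}
 h=\frac{1}{n-1}\ln\Big(1+\frac{\pi}{1-\rho^*}\Big),\qquad
 \vartheta_j=(1-\rho^*)(e^{jh}-1),\qquad
 \lambda_j=m+(L-m)\sin^2\frac{\vartheta_j}{2}.
 \label{eq:nodes}
\end{equation}
Then $\lambda_j=\lambda(e^{i\vartheta_j})$, $\lambda_0=m$ and
$\lambda_{n-1}=L$. Let $E_n=\{\lambda_0,\ldots,\lambda_{n-1}\}$, and let $f_n$
be the function~(\ref{eq:f}) with
$\Delta=\operatorname{diag}(\lambda_0,\ldots,\lambda_{n-1})$ and any $x^*$.

\begin{theorem}\label{T2}
Let $\kappa\ge2$ and $n\ge3$.
\begin{enumerate}
\item[(i)] For every $f\in\mathcal{Q}^n_{m,L}$,
\[
 \ln\frac{\kappa}{\kappa(f)}\ge\frac{c\ln^2\kappa}{n+\ln\kappa},
 \qquad\mbox{while}\qquad
 \ln\frac{\kappa}{\kappa(f_n)}\le\frac{C\ln^2\kappa}{n+\ln\kappa}.
\]
\item[(ii)] If $\kappa\to\infty$ and $n/\ln\kappa\to\infty$, then both
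$\kappa(f_n)$ and $\sup_{f\in\mathcal{Q}^n_{m,L}}\kappa(f)$ are equal to
\[
 \kappa\cdot4^{-(1+o(1))\ln^2\kappa/(\pi^2n)}.
\]
\item[(iii)] For every $f\in\mathcal{Q}^n_{m,L}$, we have
$\kappa(f)\le(1+2\ln\kappa)^{4(n-1)}$.
\end{enumerate}
\end{theorem}

Since $1/\ln(1/\rho(f))\sim\frac12\sqrt{\kappa(f)}$ for large $\kappa(f)$,
part~(ii) gives~(\ref{eq:speedup}). Part~(iii) describes the opposite regime.
In a fixed dimension, each quadratic function admits a fixed-parameter method
whose asymptotic number of iterations per digit is polylogarithmic in
$\kappa$.

The proof rests on two estimates of the hyperbolic distance, which are
established in Appendices~A and~B.

\begin{lemma}\label{L1}
Let $E\subset[m,L]$ consist of $n\ge3$ points, and let $d=d_E$. Then
$d\le2(n-1)\ln(1+4d^*)$, and for every $A\in[0,d/2]$,
\begin{equation}
 d^*-d\ge\frac{2\ln2}{\pi^2}\big(\tanh A+\tanh(d-A)\big)\frac{(d-2A)^2}{n+d}.
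 \label{eq:L1}
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
If $h\le c$, then $d^*-d_{E_n}\le Chd^*$. If $\kappa\to\infty$ and $h\to0$,
then
\[
 d^*-d_{E_n}\le\Big(\frac{4\ln2}{\pi^2}+o(1)\Big)hd^*.
\]
\end{lemma}

\emph{Proof of Theorem~\ref{T2}: }
Include the spectrum of the Hessian of $f$ in an $n$-point set
$E\subset[m,L]$, and let $d=d_E$. By Theorem~\ref{T1},
\[
 \ln(\kappa/\kappa(f))\ge2(d^*-d),\qquad
 \ln(\kappa/\kappa(f_n))=2(d^*-d_{E_n}).
\]
Part~(iii) is now the first assertion of Lemma~\ref{L1}.

The first inequality in~(i) is clear if $d\le d^*/2$. Otherwise it follows
from~(\ref{eq:L1}) with $A=0$. For the second, note that $h\asymp d^*/n$. If
$h\le c$, we apply Lemma~\ref{L2}. If $h>c$, then $n\le Cd^*$ and the trivial
bound $d^*-d_{E_n}\le d^*$ suffices.

For~(ii), put $X=4(\ln2)(d^*)^2/(\pi^2n)$, so that $X=o(d^*)$. Since
$h\sim d^*/n$, Lemma~\ref{L2} gives $d^*-d_{E_n}\le(1+o(1))X$. For an
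arbitrary $E$, either $d^*-d\ge X$, or $d\sim d^*$ and~(\ref{eq:L1}) with
$A=\sqrt d$ gives $d^*-d\ge(1-o(1))X$, uniformly in $E$. It remains to note
that $2X=(\ln4)\ln^2\kappa/(\pi^2n)$.
\hfill$\Box$

\medskip
Our last result shows that the same function is hard for periodic methods.

\begin{theorem}\label{T3}
There is an absolute constant $C_0$ with the following property. Let
$\kappa>1$, $\varepsilon\in(0,1]$, $p\ge1$ and
\begin{equation}
 n\ge C_0\,p\,\varepsilon^{-1}\ln^3(8\kappa/\varepsilon).
 \label{eq:dim}
\end{equation}
Then every $p$-periodic method~(\ref{eq:method}), with any $k$ and $l$,
satisfies $r_{\mathcal I}(f_n)\ge(\rho^*)^{1+\varepsilon}$.
\end{theorem}

No function in $\mathcal{Q}^n_{m,L}$ has this property if $n\le p$. For
$\kappa\ge2$, Theorem~\ref{T2}(i) shows that
$n+\ln\kappa\ge c\,\varepsilon^{-1}\ln^2\kappa$ is necessary as well. So the
linear dependence on $p$ in~(\ref{eq:dim}) is optimal, and for fixed $p$ and
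$\varepsilon$ at most one factor $\ln\kappa$ is superfluous.

The role of the Schwarz--Pick lemma is now played by the following statement,
which is proved in Appendix~C.

\begin{lemma}\label{L3}
Suppose that~(\ref{eq:dim}) holds. Let $P(w,\lambda)$ be a polynomial of
degree at most $p$ in $\lambda$ and of any degree in $w$. Suppose that
$P(0,\cdot)\equiv1$ and that $P(w,\lambda)\ne0$ for $|w|\le1$ and
$\lambda\in E_n$. Then every zero $w_0$ of $P(\cdot,0)$ satisfies
$|w_0|\ge(\rho^*)^{(1+\varepsilon)p}$.
\end{lemma}

\emph{Proof of Theorem~\ref{T3}: }
Take any $r>r_{\mathcal I}(f_n)$ and put
$P(w,\lambda)=\det(I-wr^{-p}M(\lambda))$. If we give each of the $p$ factors
in~(\ref{eq:mono}) its own variable $\lambda$, this determinant is affine in
each variable, because each $N_t$ has rank at most one. Hence $P$ has degree
at most $p$ in $\lambda$. Clearly $P(0,\cdot)\equiv1$, and by~(\ref{eq:mono}),
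$P$ does not vanish for $|w|\le1$ and $\lambda\in E_n$. Finally, $M(0)$ fixes
the vector of ones, so $P(r^p,0)=0$. Lemma~\ref{L3} gives
$r\ge(\rho^*)^{1+\varepsilon}$.
\hfill$\Box$

\section{Conclusions}
The asymptotic optimality of the heavy ball method in a finite-dimensional
space does not require any uncertainty about the objective. One explicit
quadratic function, of dimension polylogarithmic in the condition number,
enforces nearly the heavy ball rate on all fixed-parameter methods with scalar
coefficients. The critical dimension has order $\ln^2\kappa$, and the gain
available from knowing the function is given by~(\ref{eq:speedup}). For
$p$-periodic methods, we have located the critical dimension between the
orders $p+\ln^2\kappa$ and $p\ln^3\kappa$. Its exact order remains open, as
does the amount of memory needed to approach the infimum in Theorem~\ref{T1}.

\section*{Appendix A: Proof of Lemma~\ref{L1}}
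We first bound the conformal radius of an ideal polygon. The dissection used
below is a known technique for extremal problems on polygons; see~\cite{SZ}.

\begin{proposition}\label{P1}
Let an ideal hyperbolic polygon in $\mathcal D$ contain $0$, and let its sides
subtend the angles $\phi_j<\pi$ at $0$. Then its conformal radius $\varrho$ at
$0$ satisfies $\ln(1/\varrho)\ge\pi^{-2}(\ln2)\sum_j\phi_j^2$.
\end{proposition}

\emph{Proof: }
The radii to the vertices cut the polygon into triangles with angles
$\phi_j,0,0$. Let $\xi=\phi_j/(2\pi)$. Up to a rotation, the sector
$\{|\zeta|<1,\ 0<\arg\zeta<\phi_j\}$ is mapped onto the $j$th triangle by the
Schwarz triangle function~\cite{Nehari}
\[
 z^{2\xi}\,\frac{{}_2F_1(\frac12+\xi,\frac12+\xi;1+2\xi;z)}
 {{}_2F_1(\frac12-\xi,\frac12-\xi;1-2\xi;z)},\qquad
 z=\frac{4\zeta^{1/(2\xi)}}{(1+\zeta^{1/(2\xi)})^2},
\]
divided by its limit at $z=1$. By the duplication formula for $\Gamma$, this
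map behaves at the origin like $\varrho_j\zeta$, where
\[
 \varrho_j=\frac{\Gamma(1-\xi)\Gamma(\frac12+\xi)}
 {\Gamma(1+\xi)\Gamma(\frac12-\xi)}.
\]
The derivative of $\ln\varrho_j$ in $\xi$ is $g(\frac12+\xi)+g(\frac12-\xi)$,
where $g(y)=-\int_0^\infty e^{-yt}(1+e^{-t/2})^{-1}dt$. The function $g$ is
concave and $g(\frac12)=-\ln4$. Hence $\ln\varrho_j\le-(\phi_j/\pi)\ln4$.

As $\epsilon\to0$, the curves that join the circle $|w|=\epsilon$ to the
boundary of the polygon have modulus $2\pi/(\ln(\varrho/\epsilon)+o(1))$.
Those lying in the $j$th triangle have modulus
$\phi_j/(\ln(\varrho_j/\epsilon)+o(1))$. The triangles are disjoint, so the
first modulus is at least the sum of the others. Expanding in powers of
$1/\ln(1/\epsilon)$ gives $2\pi\ln\varrho\le\sum_j\phi_j\ln\varrho_j$.
\hfill$\Box$

\medskip
Realize the universal cover of $\Omega$ as the strip $|\im s|<\pi/2$, with
density $1/\cos(\im s)$, so that the real axis covers $J$ and $[0,d]$ covers
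the negative real axis. The gaps between consecutive points of $E$ are
geodesics joining cusps. Hence $\Omega_0=\Chat\setminus[\min E,\max E]$ lifts
conformally onto an ideal polygon that is symmetric about the real axis and
has $n-1$ sides above it. The real parts of its vertices divide $\mathbf R$
into $n-1$ intervals $I_j$.

For real $t$, the map $\tanh((s-t)/2)$ takes this polygon to an ideal polygon
in $\mathcal D$. Each of the two sides that correspond to $I_j$ then subtends
the angle
\[
 \phi_j(t)=\int_{I_j}\sech(x-t)\,dx.
\]
Let $\varrho(t)$ be the conformal radius of the image at $0$. The ratio of the
hyperbolic densities of $\Omega_0$ and $\Omega$ at the point covered by $t$ is
$1/\varrho(t)$. Therefore
\begin{equation}
 \int_0^d\frac{dt}{\varrho(t)}=\frac12\ln\frac{\max E}{\min E}\le d^*.
 \label{eq:length}
\end{equation}
Since $1/\varrho-1\ge\ln(1/\varrho)$, Proposition~\ref{P1} gives
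\[
 d^*-d\ge\frac{2\ln2}{\pi^2}\sum_j\int_0^d\phi_j(t)^2\,dt.
\]
Let $H_j$ be the length of $I_j'=I_j\cap[A,d-A]$. For $x,x'\in I'_j$, we have
$\sech(x'-t)\ge e^{-|x-x'|}\sech(x-t)$ and
\[
 \int_0^d\sech^2(x-t)\,dt\ge\tanh A+\tanh(d-A),\qquad
 \int_{I'_j}e^{-|x-x'|}dx'\ge1-e^{-H_j}\ge\frac{H_j}{1+H_j}.
\]
Thus $\int_0^d\phi_j^2\,dt\ge(\tanh A+\tanh(d-A))H_j^2/(1+H_j)$. By the
Cauchy--Schwarz inequality, $\sum_jH_j^2/(1+H_j)\ge(d-2A)^2/(n+d)$. This
proves~(\ref{eq:L1}).

If $t\in I_j$ is at distance at least $y$ from both ends of $I_j$, then
$\pi-\phi_j(t)\le4e^{-y}$. The corresponding side in $\mathcal D$ passes at
Euclidean distance $\tan((\pi-\phi_j)/4)\le2e^{-y}$ from $0$, so
$\varrho(t)\le8e^{-y}$ by Koebe's one-quarter theorem. If $I_j\cap[0,d]$ has
length $H$, then~(\ref{eq:length}) gives $(e^{H/2}-1)/4\le d^*$. Summing the
resulting bounds on $H$ over $j$ yields $d\le2(n-1)\ln(1+4d^*)$.
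\hfill$\Box$

\section*{Appendix B: Proof of Lemma~\ref{L2}}
We use three facts about hyperbolic metrics.
\begin{enumerate}
\item[(a)] If $\sigma$ and $\tilde\sigma$ both have curvature $-1$, then the
positive part of $\ln(\tilde\sigma/\sigma)$ is subharmonic. This follows from
$\nabla^2\ln(\tilde\sigma/\sigma)=\tilde\sigma^2-\sigma^2$.
\item[(b)] The density of $\mathbf C\setminus\{0,1\}$ is at least
$1/(|z|(|\ln|z||+4.38))$~\cite{Hempel}. In particular, it is at least
$1/(5\sqrt z)$ on $(0,1)$.
\item[(c)] If domains converge to a hyperbolic domain in the sense of
Carath\'eodory, then their normalized covering maps, and hence their
densities, converge locally uniformly~\cite{Hejhal}.
\end{enumerate}
Let $\sigma$ be the metric of $\Chat\setminus E_n$. In addition to the
coordinate $u$ of~(\ref{eq:jouk}), we use $v=(1+u)/(1-u)$ and
$s=x+iy=\ln v$. Then $v^2=(\lambda-L)/(\lambda-m)$. The domain
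$\Chat\setminus[m,L]$ becomes the half-plane $\re v>0$, or the strip
$|y|<\pi/2$, and the negative real axis becomes the segment $0\le s\le d^*$.
The point $u=e^{i\vartheta}$ corresponds to $v=it$ with $t=\cot(\vartheta/2)$.
Put
\[
 \omega(\vartheta)=1-\rho^*+\vartheta,
\]
so that the numbers $\ln\omega(\vartheta_j)$ are equally spaced with step $h$.

\emph{Step 1: a bound on the gaps.}
Let $t_a<t_b<\infty$ correspond to consecutive points of $E_n$. In
$\Chat\setminus E_n$, the variable $z=(-v^2-t_a^2)/(t_b^2-t_a^2)$ omits $0$,
$1$ and $\infty$. On the gap between the two points, $0<z\le t^2/t_b^2$.
By~(b), the density of $\sigma$ with respect to $t$ on this gap is at least
\[
 \frac{2t_b}{5(t_b^2-t_a^2)}\ge\frac{1}{5(t_b-t_a)}.
\]
The same argument applies with $1/t$ in place of $t$. For small $h$, each gap
has $\vartheta$-length at most $2h\omega(\vartheta)\le\pi/3$. It therefore
lies in $[\pi/3,\pi]$ or in $[0,2\pi/3]$, where $t$ or $1/t$, respectively, is
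a bi-Lipschitz function of $\vartheta$. So the density with respect to
$\vartheta$ is at least $c/(h\omega(\vartheta))$. In the coordinate $v$, this
gives
\begin{equation}
 \sigma(\pm it)\ge\frac{c}{h(1+t+t^2/\sqrt\kappa)}.
 \label{eq:gap}
\end{equation}

\emph{Step 2: a global comparison.}
For $\eta\in(0,1/2]$, put
\[
 V=\frac{v+\eta}{1+\eta v/\sqrt\kappa},\qquad F=V^{1-\eta},\qquad
 \tilde\sigma=\frac{|F'|}{\re F}.
\]
This metric has curvature $-1$ and is smooth on the closed $u$-disk. We have
$\cos\arg F\ge\max(\cos\arg V,\eta)$. At $v=\pm it$,
\[
 \frac{|V'|}{\re V}\le\frac{1}{\eta(1+t^2/\sqrt\kappa)},\qquad
 \frac{|V'|}{|V|}\le\frac1t,\qquad\mbox{and so}\qquad
 \tilde\sigma\le\frac{2}{\eta(1+t+t^2/\sqrt\kappa)}.
\]
Take $\eta=Ch$ with $C$ large enough that, by~(\ref{eq:gap}),
$\tilde\sigma\le\sigma$ on the gaps. At the points of $E_n$, including $m$ and
$L$, the density $\sigma$ tends to infinity in the coordinate $u$, by~(b).
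Hence~(a) and the maximum principle give $\tilde\sigma\le\sigma$ in the whole
disk. For $0\le x\le d^*$, we have $\ln V=s+O(\eta)$ and
$d\ln V/ds=1+O(\eta)$. In the coordinate $s$, it follows that
\begin{equation}
 1/\sigma(x+iy)\le\cos y+Ch,\qquad0\le x\le d^*,\quad|y|<\pi/2.
 \label{eq:crude}
\end{equation}
Since $d_{E_n}=\int_0^{d^*}\sigma(x)\,dx$, the first assertion of the lemma
follows.

\emph{Step 3: the sharp constant.}
The covering $\tau\mapsto z$ of $\mathbf C\setminus\mathbf Z$ by the upper
half-plane is given by $\cos^2(\pi z/2)=1/\Lambda(\tau)$, where
$\Lambda(\tau)=16e^{i\pi\tau}+\cdots$ is the modular function. As
$\im z\to+\infty$, we get $\tau=z+i\delta_0$ with $\delta_0=(\ln4)/\pi$, up to
an exponentially small analytic error. Hence the density of
$\mathbf C\setminus\mathbf Z$ on the line $\im z=Y$ is $1/(Y+\delta_0+o(1))$
as $Y\to\infty$. Fix $\delta>\delta_0$. Then fix $Y$ so that the minimum of
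the density on this line exceeds $1/(Y+\delta)$.

Now let $\kappa\to\infty$ and $h\to0$, and put $A=\sqrt{d^*}$. The map
$s\mapsto\lambda$ is a covering of $\Chat\setminus\{m,L\}$. Thus $\sigma(s)$
is the density of the plane punctured at the points
$x_j+i(\pi/2+\pi\mathbf Z)$, where $x_j=\ln\cot(\vartheta_j/2)$ and
$1\le j\le n-2$. For $A-1\le x\le d^*-A+1$, we have
$|d\ln\omega/dx|=\sin\vartheta/\omega(\vartheta)\to1$ uniformly. So the
spacing of the $x_j$ in this range is $(1+o(1))h$. After centering at any
puncture with $A\le x_j\le d^*-A$ and scaling by $1/h$, the punctured plane
converges to $\mathbf C\setminus\mathbf Z$.

Consider the rectangle $A\le x\le d^*-A$, $|y|\le\pi/2-Yh$, and the metric
\[
 \sigma_1=\frac{q}{\cos qy},\qquad q=\frac{1}{1+2\delta h/\pi},
\]
which has curvature $-1$. On the horizontal sides,
$h\sigma_1\to1/(Y+\delta)$. By~(c) and the choice of $Y$, eventually
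$\sigma_1\le\sigma$ there. On the vertical sides, (\ref{eq:crude}) gives
$\ln(\sigma_1/\sigma)\le Ch/\cos y$. Seen from a real point
$x\in[2A,d^*-2A]$, the harmonic measure on the vertical sides has density at
most $Ce^{-A}\cos y$. By~(a), at such a point
$\ln(q/\sigma(x))\le Che^{-A}$, and hence
$\sigma(x)\ge1-(2\delta/\pi+o(1))h$. By~(\ref{eq:crude}), the rest of
$[0,d^*]$ contributes $O(Ah)=o(hd^*)$ to $d^*-d_{E_n}$. Since $\delta>\delta_0$
was arbitrary and $2\delta_0/\pi=4(\ln2)/\pi^2$, the proof is complete.
\hfill$\Box$

\section*{Appendix C: Proof of Lemma~\ref{L3}}
If $P(w,\cdot)$ never vanished on $[m,L]$, an average of $\ln|P(w,\cdot)|$
over this interval would be harmonic in $w$, and Jensen's formula would finish
the proof. Under our assumption, the roots may cross the interval between the
points of $E_n$, and the average is only subharmonic. We show that its Riesz
measure is small by comparing it with many discrete averages, each of which is
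harmonic.

Write $\rho=\rho^*$ and $R=\ln(8\kappa/\varepsilon)$. Then $R>2$,
$e^{-R}\le\varepsilon(1-\rho)/8$ and $(n-1)h\le R$. We identify
$\vartheta\in[0,\pi]$ with the point $x=\lambda(e^{i\vartheta})$ of $[m,L]$.
For $|u|\le1$, define
\[
 \ell(u,\vartheta)=\ln|u-e^{i\vartheta}|+\ln|\bar u-e^{i\vartheta}|,\qquad
 a(u)=\frac{1-\rho}{|1-\rho u|},\qquad
 d\mu=\frac{1-\rho^2}{|1-\rho e^{i\vartheta}|^2}\,\frac{d\vartheta}{\pi}.
\]
Here $\mu$ is a probability measure on $[0,\pi]$. We have
\begin{equation}
 \ln|\lambda(u)-x|=\ell(u,\vartheta)+\ln\frac{L-m}{4|u|},\qquad
 \ell(u,\vartheta)=-2\sum_{j\ge1}\frac{\re u^j}{j}\cos j\vartheta.
 \label{eq:kernel}
\end{equation}
Integral identities obtained from this series for $|u|<1$ extend to $|u|=1$ by
continuity.

\begin{proposition}\label{P2}
Let $K$ be a positive integer such that $H\triangleq4Kh\le1/R$. There are
probability measures $\mu_1,\ldots,\mu_K$ on $E_n$ such that, for every
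$|u|\le1$, the errors $e_\nu(u)=\int\ell(u,\cdot)\,d(\mu-\mu_\nu)$ satisfy
\[
 e_\nu(u)\ge-CHa(u)\quad\mbox{for all }\nu,\qquad
 {\sum_\nu}'\,|e_\nu(u)|\le CKHa(u).
\]
The prime means that at most $C$ indices, which depend on $u$, are omitted.
\end{proposition}

\emph{Proof: }
We use the variable $\xi=\ln\omega(\vartheta)$, where
$\omega(\vartheta)=1-\rho+\vartheta\asymp|1-\rho e^{i\vartheta}|$. In this
variable, the points of $E_n$ have spacing $h$. The density of $\mu$ is
comparable to $(1-\rho)/\omega$, and its logarithmic derivative is bounded.
Group the $n-1$ gaps into cells, each made of between $2K$ and $4K$
consecutive gaps. There are at most $2R/H$ cells. On a cell $I$, the function
$\omega$ is comparable to a constant $\omega_I$, and
$\mu(I)\asymp H(1-\rho)/\omega_I$.

In each cell, let $\mu_\nu$ put the mass $\mu(I)/2$ at the $\nu$th point of
$E_n$ from the left end, and the same mass at the $\nu$th point from the right
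end. The contributions of the cell to $\mu$ and to $\mu_\nu$ then have equal
masses, and their barycenters differ by $O(H^2)$.

Since $a(\bar u)=a(u)$, it suffices to estimate the error for
$\varphi=\ln|u-e^{i\vartheta}|$. Let $W=|1-\rho u|$, and let $D_I$ be the
distance from $u$ to the arc $\{e^{i\vartheta}:\vartheta\in I\}$. If $D_I>0$,
Taylor's formula in $\xi$ bounds the absolute error from the cell $I$ by
\begin{equation}
 C\mu(I)H^2\big(\omega_I/D_I+\omega_I^2/D_I^2\big).
 \label{eq:taylor}
\end{equation}
Because $|W-|1-\rho e^{i\vartheta}||\le|u-e^{i\vartheta}|$, each cell
satisfies either $D_I\ge c\max(W,\omega_I)$ or $\omega_I\asymp W$. For a cell
of the first kind, (\ref{eq:taylor}) is at most $CH^3a(u)$. These cells
together contribute at most $CH^2Ra(u)\le CHa(u)$.

There are $O(1/H)$ cells of the second kind. Their arcs have lengths
comparable to $HW$, and their masses are comparable to $Ha(u)$. For $j>C$, the
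$j$th nearest of them has $D_I\ge cjHW$, so its error is at most $CHa(u)/j^2$.
Hence the cells of the second kind with $D_I\ge HW$ also contribute at most
$CHa(u)$.

A bounded number of cells remain, and they have $D_I<HW$. On each of them, the
function $\varphi-\ln(HW)$ is at most $C$, and its $\mu$-average is at least
$-C$. This gives the lower bound on $e_\nu$. The points $e^{i\vartheta_j}$ in
such a cell are at least $cHW/K$ apart, so the $j$th nearest to $u$ is at
distance at least $c(j-1)HW/K$. If the nearest point is left out, the sum of
$|\varphi-\ln(HW)|$ over the others is at most $CK$. Omitting one index $\nu$
for each of these cells gives the second bound.
\hfill$\Box$

\medskip
For $|w|\le1$, write the roots of $P(w,\cdot)$ as $\lambda(u_j(w))$ with
$|u_j|\le1$, $j=1,\ldots,p$. If the degree is less than $p$, we put $u_j=0$
for the missing roots. Define
\[
 U(w)=\int\ln|P(w,x)|\,d\mu(x),\qquad A(w)=\sum_{j=1}^pa(u_j(w)).
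\]
The function $U$ is subharmonic in $\mathbf C$, and $U(0)=0$. Let
$\mathcal N=\nabla^2U/(2\pi)$ be its Riesz measure, which is finite on
$\mathcal D$. Denote the mean over the circle $|w|=\tau$ by
$\langle\cdot\rangle_\tau$, and put
\[
 T(\tau)=\langle U\rangle_\tau=\int_{|w|<\tau}\ln\frac{\tau}{|w|}\,d\mathcal N,
 \qquad0<\tau\le1.
\]

\emph{Step 1: the zero $w_0$ is controlled by $T$.}
By~(\ref{eq:kernel}), $\int\ell(u,\cdot)\,d\mu=2\ln|1-\rho u|$. Also
$|\lambda(u)|=(L-m)|u-\rho||1-\rho u|/(4\rho|u|)$ and
$|u-\rho|\le|1-\rho u|$. Hence
$\ln|\lambda(u)|\le\int\ln|\lambda(u)-x|\,d\mu+\ln(1/\rho)$. Summing over the
roots gives $\ln|P(w,0)|\le U(w)+p\ln(1/\rho)$. By Jensen's formula,
\begin{equation}
 \ln(\tau/|w_0|)\le p\ln(1/\rho)+T(\tau).
 \label{eq:jensen}
\end{equation}

\emph{Step 2: $A$ is controlled by $T$.}
Let $b(u)=(1-\rho)\re(1-\rho u)^{-1+1/R}$. Since $|\arg(1-\rho u)|<\pi/2$ and
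$|1-\rho u|\ge e^{-R}$, we have $a\le eR\,b$. Let $\mu'$ be the signed measure
on $[0,\pi]$ whose density is $-1/\pi$ times the radial derivative of $b$ at
$e^{i\vartheta}$. It has total mass zero, and~(\ref{eq:kernel}) gives
$\int\ell(u,\cdot)\,d\mu'=b(u)-b(0)$. The radial derivative is at most
$2\rho(1-\rho)/|1-\rho e^{i\vartheta}|^2$ in modulus, so $\mu'\le\mu$. Summing
over the roots, we obtain
\[
 \sum_{j=1}^pb(u_j(w))=p(1-\rho)+\int\ln|P(w,x)|\,d\mu'(x).
\]
For every $x$, we have $\langle\ln|P(\cdot,x)|\rangle_\tau\ge0$, because
$P(0,x)=1$. Therefore
\begin{equation}
 \langle A\rangle_\tau\le eR\,\big(p(1-\rho)+T(\tau)\big).
 \label{eq:A}
\end{equation}

\emph{Step 3: a local bound on $\mathcal N$.}
Let $\delta\in(0,1/2)$ be a small absolute constant, to be chosen in Step~4.
Until then, the constants $C$ do not depend on $\delta$. For a large absolute
constant $C_1$, put
\[
 K=\lceil C_1p/\delta\rceil,\qquad H=4Kh,\qquad\theta=C_1H/\delta.
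\]
If $C_0$ is large enough, (\ref{eq:dim}) ensures that $H\le1/R$. Let
\[
 U_\nu(w)=\int\ln|P(w,x)|\,d(\mu-\mu_\nu)(x)=\sum_{j=1}^pe_\nu(u_j(w)).
\]
The integral with respect to $\mu_\nu$ is harmonic in $\mathcal D$, since $P$
does not vanish on $\mathcal D\times E_n$. So every $U_\nu$ is subharmonic in
$\mathcal D$ with the same Riesz measure $\mathcal N$, and $U_\nu(0)=0$.
Proposition~\ref{P2} and Markov's inequality show that at each point $w$,
\begin{equation}
 U_\nu\ge-\theta A\ \mbox{ for all }\nu,\qquad
 U_\nu\le\theta A\ \mbox{ for all but at most }\delta K\mbox{ indices }\nu.
 \label{eq:most}
\end{equation}

Let $B$ be the disk with center $\zeta\in\mathcal D$ and radius
$r=(1-|\zeta|)/4$, and let $sB$ denote the concentric disk of radius $sr$.
Integrals without an indicated measure are taken with respect to area. Put
\[
 \bar A=r^{-2}\int_{2B}A,\qquad S=\theta\bar A+\mathcal N(2B).
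\]
By~(\ref{eq:most}), there is an index $\nu$ for which the set
$Y=\{w\in B:U_\nu>\theta A\}$ has area at most $\delta\pi r^2$. On $2B$, write
$U_\nu=G-V$, where $G$ is harmonic and $V\ge0$ is the Green potential of
$\mathcal N$ in $2B$. Then $\int_{2B}V\le Cr^2\mathcal N(2B)$.

Since $G\ge-\theta A$, the mean value property gives $G\ge-C\theta\bar A$ on
$\frac32B$. On $B\setminus Y$, which occupies at least half of $B$, we have
$G\le\theta A+V$. So $G\le CS$ at some point of $B$. Harnack's inequality,
applied to $G+C\theta\bar A$ on $\frac32B$, now yields
\begin{equation}
 U_\nu\le G\le CS\quad\mbox{on }B.
 \label{eq:harnack}
\end{equation}
We use this bound on $Y$ and the bound $|U_\nu|\le\theta A$ on $B\setminus Y$.
It follows that $r^{-2}\int_B|U_\nu|\le\theta\bar A+C\delta S$. Test
$\nabla^2U_\nu$ against a nonnegative smooth function that is supported in
$B$, equals $1$ on $\frac12B$, and has Laplacian $O(r^{-2})$. This gives
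\begin{equation}
 \mathcal N(\tfrac12B)\le C\theta\bar A+C\delta\,\mathcal N(2B).
 \label{eq:local}
\end{equation}
For $\zeta=0$, we also have $T(\frac12)=V(0)=G(0)$, so~(\ref{eq:harnack})
gives
\begin{equation}
 T(\tfrac12)\le C\theta\int_{|w|<1/2}A+C\mathcal N(\{|w|<\tfrac12\}).
 \label{eq:center}
\end{equation}

\emph{Step 4: summation.}
Multiply~(\ref{eq:local}) by $(1-|\zeta|)^{-1+1/R}$ and integrate over
$\zeta\in\mathcal D$. If $w\in2B$, then $1-|w|\asymp1-|\zeta|$. For a given
$w$, the sets $\{\zeta:w\in\frac12B\}$ and $\{\zeta:w\in2B\}$ both have area
comparable to $(1-|w|)^2$. By Fubini's theorem,
\[
 \int_{\mathcal D}(1-|w|)^{1+1/R}d\mathcal N\le
 C\theta\int_{\mathcal D}(1-|w|)^{-1+1/R}A
 +C\delta\int_{\mathcal D}(1-|w|)^{1+1/R}d\mathcal N.
\]
Fix $\delta$ so that $C\delta\le1/2$, and absorb the last term, which is
finite. Together with~(\ref{eq:center}), this gives
\[
 \Psi\triangleq\int_{\mathcal D}(1-|w|)^{1/R}\ln\frac{1}{|w|}\,d\mathcal N
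 \le C\theta\int_0^1(1-\tau)^{-1+1/R}\langle A\rangle_\tau\,d\tau.
\]
Note that $\Psi\le T(1)<\infty$. Since
$T(\tau)\le\int_{|w|<\tau}\ln(1/|w|)\,d\mathcal N$, we have
$\int_0^1(1-\tau)^{-1+1/R}T(\tau)\,d\tau\le R\Psi$.
Substituting~(\ref{eq:A}), we arrive at
\[
 \Psi\le C\theta R^2\big(p(1-\rho)+\Psi\big).
\]
By~(\ref{eq:dim}), $\theta R^2\le CpR^3/n\le C\varepsilon/C_0$. For a
sufficiently large $C_0$, it follows that
$\Psi\le\varepsilon p(1-\rho)/(2e)$.

Finally, take $\tau=1-e^{-R}$. Then
$T(\tau)\le e\Psi\le\varepsilon p(1-\rho)/2$ and
$\ln(1/\tau)\le2e^{-R}\le\varepsilon(1-\rho)/4$. Since
$1-\rho\le\ln(1/\rho)$, inequality~(\ref{eq:jensen}) yields
$\ln(1/|w_0|)\le(1+\varepsilon)p\ln(1/\rho)$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Ahlfors}
L.~V. Ahlfors.
\newblock {\em Conformal Invariants: Topics in Geometric Function Theory}.
\newblock McGraw-Hill, 1973.

\bibitem{ASS}
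Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir.
\newblock On lower and upper bounds in smooth and strongly convex optimization.
\newblock {\em Journal of Machine Learning Research}, 17(126):1--51, 2016.

\bibitem{AS}
Y.~Arjevani and O.~Shamir.
\newblock On the iteration complexity of oblivious first-order optimization
algorithms.
\newblock In {\em Proceedings of ICML}, 2016.

\bibitem{BE}
W.~Bergweiler and A.~Eremenko.
\newblock Gol'dberg's constants.
\newblock {\em Journal d'Analyse Math\'ematique}, 119:365--402, 2013.

\bibitem{Blondel}
V.~Blondel.
\newblock {\em Simultaneous Stabilization of Linear Systems}.
\newblock Springer, 1994.

\bibitem{Dufresnoy}
J.~Dufresnoy.
\newblock Th\'eorie nouvelle des familles complexes normales. Applications \`a
l'\'etude des fonctions alg\'ebro\"{\i}des.
\newblock {\em Annales scientifiques de l'\'Ecole Normale Sup\'erieure},
61:1--44, 1944.

\bibitem{ENV}
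M.~Eiermann, W.~Niethammer, and R.~S. Varga.
\newblock A study of semiiterative methods for nonsymmetric systems of linear
equations.
\newblock {\em Numerische Mathematik}, 47:505--533, 1985.

\bibitem{ES}
A.~Eremenko and M.~Sodin.
\newblock The value distribution of meromorphic functions and meromorphic
curves from the point of view of potential theory.
\newblock {\em St. Petersburg Mathematical Journal}, 3:109--136, 1992.

\bibitem{GSDTP}
B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa.
\newblock Super-acceleration with cyclical step-sizes.
\newblock In {\em Proceedings of AISTATS}, 2022.

\bibitem{Hejhal}
D.~A. Hejhal.
\newblock Universal covering maps for variable regions.
\newblock {\em Mathematische Zeitschrift}, 137:7--20, 1974.

\bibitem{Hempel}
J.~A. Hempel.
\newblock The Poincar\'e metric on the twice punctured plane and the theorems
of Landau and Schottky.
\newblock {\em Journal of the London Mathematical Society (2)}, 20:435--445,
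1979.

\bibitem{IW}
Instance-wise acceleration of the heavy-ball method via negative gradient norm
regularization.
\newblock Preprint, arXiv:2612.23803, 2026.

\bibitem{KT}
P.~Khargonekar and A.~Tannenbaum.
\newblock Non-Euclidian metrics and the robust stabilization of systems with
parameter uncertainty.
\newblock {\em IEEE Transactions on Automatic Control}, 30(10):1005--1013,
1985.

\bibitem{Lewis}
J.~L. Lewis.
\newblock Picard's theorem and Rickman's theorem by way of Harnack's
inequality.
\newblock {\em Proceedings of the American Mathematical Society},
122:199--206, 1994.

\bibitem{Nehari}
Z.~Nehari.
\newblock {\em Conformal Mapping}.
\newblock McGraw-Hill, 1952.

\bibitem{Nesterov}
Y.~Nesterov.
\newblock {\em Lectures on Convex Optimization}.
\newblock Springer, 2018.

\bibitem{Polyak}
B.~T. Polyak.
\newblock Some methods of speeding up the convergence of iteration methods.
\newblock {\em USSR Computational Mathematics and Mathematical Physics},
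4(5):1--17, 1964.

\bibitem{SZ}
A.~Yu. Solynin and V.~A. Zalgaller.
\newblock An isoperimetric inequality for logarithmic capacity of polygons.
\newblock {\em Annals of Mathematics}, 159:277--303, 2004.

\bibitem{UPS}
V.~Ugrinovskii, I.~R. Petersen, and I.~Shames.
\newblock A robust control approach to asymptotic optimality of the heavy ball
method for optimization of quadratic functions.
\newblock {\em Automatica}, 155:111129, 2023.

\bibitem{WCJG}
W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou.
\newblock Tannenbaum's gain-margin optimization meets Polyak's heavy-ball
algorithm.
\newblock arXiv:2409.19882, 2024.

\end{thebibliography}
\end{document}
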